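# A degree-independent root bound for stable interval polynomials, and the Kharitonov method in αBB

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the smallest real part of the roots of a real interval polynomial of fixed degree is compared with that of its four Kharitonov polynomials. One of the methods proposed for computing the α parameter of the αBB algorithm assumes that these two numbers are equal. In general they are not, and the size of the error depends on their sign.

When the Kharitonov value is positive, the true value is shown to be at least 1/50 of it, whatever the degree and the widths of the intervals. Equivalently, four polynomials determine the worst-case decay rate of a Hurwitz stable interval family to within an absolute constant. The best constant lies between 0.02 and 0.472. When the Kharitonov value is negative, no such bound exists: in three or more variables, the computed α can be too small by an arbitrarily large factor, even if exact coefficient ranges are used. An elementary replacement restores rigor.

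The analysis also applies to stable sums of $m$ interval polynomials with fixed polynomial multipliers and constant degree. Their Kharitonov segments determine the decay rate to within a factor $4m+1$.

## 1. Introduction

Many calculations in global optimization and control require a bound on the roots of a polynomial whose coefficients are only known to lie in intervals. In the αBB algorithm (Maranas and Floudas, 1994; Adjiman *et al.*, 1998), this is the characteristic polynomial of a Hessian matrix, and its smallest root determines how much convexification is needed. In control, the extreme real part of the roots gives the rate at which disturbances decay.

The theorem of Kharitonov (1978) shows that four members of the family decide whether all roots lie on a given side of the imaginary axis. Following Adjiman *et al.* (1996), Theorem 3.8 of Adjiman *et al.* (1998) asserts that these four members also attain the extreme real part. Their Method I.5 rests on this assertion, which is false from degree three onwards. This raises a natural question: how wrong can the value given by the four polynomials be?

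It is well understood in robust control that the four-polynomial test is tied to the imaginary axis, so the failure of equality is not in itself surprising. Exact results for the decay rate use larger test sets. The Edge Theorem of Bartlett *et al.* (1988) reduces the problem to the edges of the coefficient box. For a stable family the vertices suffice (Petersen, 1989; Rantzer, 1993), but a monic family of degree $n$ can have $2^n$ of them. Other measures of robustness, such as parametric margins and certain $H_\infty$ norms, do reach their extremes at Kharitonov polynomials (Bhattacharyya *et al.*, 1995; Wang, 2002). The proofs of Kharitonov's theorem by Minnichelli *et al.* (1989) and, more recently, Elsinger *et al.* (2025) exclude roots from the axis without estimating their distance from it. No comparison of the two decay rates that is uniform in the degree and the coefficients appears to be available.

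Such a comparison is the main result of this paper. In Section 2, the αBB method is examined and its error for nonconvex functions is shown to be unbounded. In Section 3, the error for stable families is bounded by an absolute constant. Finally, the argument is applied in Section 4 to closed-loop families.

## 2. The Kharitonov method for the calculation of α

### 2.1. Definitions

Consider the real interval polynomial

$$\mathscr P=[a_0^L,a_0^U]+[a_1^L,a_1^U]\lambda+\cdots+[a_n^L,a_n^U]\lambda^n,\qquad n\ge1,\quad 0\notin[a_n^L,a_n^U]. \tag{1}$$

Let $M$ be its midpoint polynomial, let $\Delta a_k=(a_k^U-a_k^L)/2$, and define

$$R_e=\Delta a_0-\Delta a_2\lambda^2+\Delta a_4\lambda^4-\cdots,\qquad R_o=\Delta a_1\lambda-\Delta a_3\lambda^3+\Delta a_5\lambda^5-\cdots.$$

The *Kharitonov polynomials* form the set $\mathscr P_4=\{M\pm R_e\pm R_o\}$. They are the vertices of the parallelogram

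$$\{M+t_1R_e+t_2R_o:\ t_1,t_2\in[-1,1]\}, \tag{2}$$

whose four sides are the *Kharitonov segments*.

For a polynomial, or a compact family of polynomials of fixed degree, $\Lambda(\cdot)$ denotes the smallest real part of a root. Kharitonov's theorem states that $\Lambda(\mathscr P)>0$ if and only if $\Lambda(\mathscr P_4)>0$. The family is then called *stable*. In the variable $s=-\lambda$ this is Hurwitz stability, and $\Lambda$ is the decay rate.

Let $f\in C^2$ have Hessian matrix $H_f(\mathbf x)$. The αBB underestimator

$$\mathscr L(\mathbf x)=f(\mathbf x)+\alpha\sum_i(x_i^L-x_i)(x_i^U-x_i)$$

is convex on $[\mathbf x^L,\mathbf x^U]$ exactly when all eigenvalues of $H_f$ on this box are at least $-2\alpha$. Method I.5 encloses $\det(\lambda I-H_f(\mathbf x))$ in a monic interval polynomial $\mathscr P$ and returns

$$\alpha=\max\{0,-\tfrac12\Lambda(\mathscr P_4)\}. \tag{3}$$

For monic families of degree at most two, $\Lambda(\mathscr P)=\Lambda(\mathscr P_4)$. Indeed, $\mathscr P_4$ then contains every vertex of the coefficient box, and $\Lambda(p)\ge c$ is equivalent to linear inequalities on the coefficients. For a quadratic these are $p(c)\ge0$ and $p'(c)\le0$. The two-variable illustration of Adjiman *et al.* (1998) therefore cannot reveal the difficulty.

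### 2.2. Illustrative example

Let $f=-x_1^3/6+x_2^2+x_3^2$ on $[0,1]^3$. Then $H_f=\operatorname{diag}(-x_1,2,2)$, and the exact coefficient ranges give

$$\mathscr P=[0,4]+[0,4]\lambda+[-4,-3]\lambda^2+\lambda^3 .$$

**Table 1.** Kharitonov polynomials for the illustrative example

| Polynomial | $\Lambda$ |
|---|---|
| $-3\lambda^2+\lambda^3$ | $0$ |
| $4+4\lambda-4\lambda^2+\lambda^3$ | $-0.594$ |
| $4-4\lambda^2+\lambda^3$ | $-0.903$ |
| $4\lambda-3\lambda^2+\lambda^3$ | $0$ |

From Table 1, equation (3) gives $\alpha\approx0.452$. The minimum eigenvalue is $-1$, so the resulting underestimator is not convex.

### 2.3. Error of the method for nonconvex functions

No safety factor can correct equation (3).

**Theorem 2.1.** *For every $n\ge3$ and $\varepsilon>0$, there is a $C^2$ function on a box in $\mathbb R^n$ whose Hessian matrix attains the eigenvalue $-1$, while the interval polynomial formed from the exact coefficient ranges satisfies $-\varepsilon<\Lambda(\mathscr P_4)<0$.*

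**Proof.** Let $n=3$ and $W\ge3$, and write $t_\pm=\max\{\pm t,0\}$. Choose $a(t)$ with $a''(t)=Wt_-^3-t_+^3$, and set

$$f=a(x_1)+(x_1)_+^3\,(x_2^2+x_3^2)\quad\text{on }[-1,1]\times[-\eta,\eta]^2 .$$

At $(t,0,0)$, the Hessian matrix is $t^3\operatorname{diag}(-1,2,2)$ for $t\ge0$ and $\operatorname{diag}(W|t|^3,0,0)$ for $t\le0$. The eigenvalue $-1$ is attained at $t=1$.

As $\eta\to0$, the exact coefficient ranges converge to those of

$$[0,4]+[-W,0]\lambda^2+\lambda^3,$$

whose Kharitonov polynomials are $\lambda^3$ and $\lambda^3-W\lambda^2+4$. The latter has a root $-s_0$ with $0<s_0<2/\sqrt W$. Its other two roots have positive sum and product, and hence positive real parts. The result follows from continuity of the roots by taking $W$ large and then $\eta$ small.

For $n>3$, let $f$ be independent of the additional variables. This multiplies the family and its four Kharitonov polynomials by $\lambda^{n-3}$. □

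### 2.4. A rigorous replacement

Since the eigenvalues are real, a valid α is easily recovered from the usual endpoint bound for real roots of interval polynomials (see Hansen and Walster, 2002). Write

$$\det(sI+H_f(\mathbf x))=s^n+\sum_{k=1}^n e_k(\mathbf x)s^{n-k},$$

and obtain $q(s)$ by replacing each $e_k$ with a lower bound over the box. Let $s_*$ be the largest nonnegative root of $q$, or zero if there is none. For $s>s_*$, the determinant is at least $q(s)>0$. Hence $\alpha=s_*/2$ is valid.

*Illustrative example.* Here $q(s)=s^3+3s^2-4=(s-1)(s+2)^2$, which gives the exact value $\alpha=1/2$.

## 3. Rigorous bounds for stable interval polynomials

The purpose of this section is to prove that stable families behave quite differently.

**Theorem 3.1.** *For every interval polynomial* (1) *with $\Lambda(\mathscr P_4)>0$,*

$$\frac1{50}\Lambda(\mathscr P_4)\le\Lambda(\mathscr P)\le\Lambda(\mathscr P_4).$$

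A factor 10 is lost in passing from the four polynomials to the parallelogram (2), and a factor 5 in passing from there to the whole family. Both steps use the variable $z=i\lambda$, so that $\operatorname{Re}\lambda=\operatorname{Im}z$. This quantity is called the *height* of $z$. Sums over zeros always count multiplicity.

### 3.1. Bounding the roots on a Kharitonov segment

A segment between two stable polynomials with the same even part, or the same odd part, is stable (Białas and Garloff, 1985). The following quantitative form is required.

**Lemma 3.2.** *Let $E_1=A_1+iB$ and $E_2=A_2+iB$, where $A_1,A_2,B$ are real polynomials. Suppose that $E_1$ and $E_2$ have the same positive degree, that the ratio of their leading coefficients is positive, and that all their zeros have height at least $\sigma>0$. Then all zeros of their convex combinations have height at least $\sigma/10$.*

**Proof.** Scale so that $\sigma=1$. In $\Omega=\{\operatorname{Im}z<1\}$, the ratio $E_1/E_2$ is analytic and nonzero, and it tends to a positive constant at infinity. It therefore has an analytic logarithm $\psi$ for which $U=\operatorname{Im}\psi$ tends to zero at infinity. At a zero in $\Omega$ of a convex combination, the ratio is negative. It suffices to prove that $|U|<\pi$ below height $1/10$.

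*Step 1: The real axis.* Choose continuous arguments $\varphi_j(x)$ of $E_j(x)$ with $\varphi_1-\varphi_2=U$. They have equal finite limits at $-\infty$, and also at $+\infty$. Moreover,

$$\varphi_j'(x)=\sum_{E_j(w)=0}\frac{\operatorname{Im}w}{|x-w|^2}>0. \tag{4}$$

Since $B=|E_j|\sin\varphi_j$, each $\varphi_j$ is a multiple of $\pi$ exactly at the real zeros of $B$. At the $k$th such zero, both equal the $k$th multiple of $\pi$ above their common limit at $-\infty$.

These zeros thus divide the line into intervals, possibly unbounded, at whose ends $\varphi_1=\varphi_2$ and across which each $\varphi_j$ increases by at most $\pi$. Hence $|U|<\pi$ on the real axis and, by the maximum principle, below it.

*Step 2: A first point of contact.* Suppose that $|U|\ge\pi$ somewhere below height $1/10$. Since $U\to0$ at infinity, there is such a point of least height $\delta$. After a real translation, and an exchange of $E_1$ and $E_2$ if necessary,

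$$U(i\delta)=\pi,\qquad 0<\delta<\tfrac1{10},\qquad |U(z)|<\pi\quad\text{for }\operatorname{Im}z<\delta .$$

Define

$$U_0=U(0),\qquad G=\pi-U_0\in(0,2\pi),\qquad h=\tfrac12\big(U(i\delta)+U(-i\delta)\big)-U_0 .$$

Then $\pi-U(-i\delta)=2(G-h)$.

The function $\exp((i\pi-\psi)/2)$ maps $\{\operatorname{Im}z<\delta\}$ into the upper half-plane and has argument $(\pi-U)/2$. The points $0$ and $-i\delta$ are at hyperbolic distance $\log2$ in its domain. Also, $\log\tan(\frac12\arg\zeta)$ is 1-Lipschitz for the hyperbolic metric $|d\zeta|/\operatorname{Im}\zeta$. The Schwarz–Pick lemma therefore gives $\tan((G-h)/2)\le2\tan(G/4)$, that is,

$$h\ge\Phi(G),\qquad\text{where }\ \Phi(t)=t-2\arctan\big(2\tan(t/4)\big). \tag{5}$$

For $0<t<2\pi$, differentiation yields

$$0<\Phi'(t)=\frac{3\tan^2(t/4)}{1+4\tan^2(t/4)}<\frac34. \tag{6}$$

The remaining steps show that (5) is impossible.

*Step 3: An upper bound on $h$.* Set

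$$v_j=\varphi_j'(0),\qquad V=v_1+v_2,\qquad r_j=\max_{E_j(w)=0}|w|^{-1}.$$

Every zero has height at least one, so (4) implies $r_j\le\min\{1,\sqrt{v_j}\}$. For $|z|<1$, define

$$D(z)=\frac{\psi(z)-\overline{\psi(\bar z)}}{2i}=U_0+\sum_{k\ge1}(c_{1k}-c_{2k})z^k,\qquad c_{jk}=-\frac1k\sum_{E_j(w)=0}\operatorname{Im}(w^{-k}).$$

Then $D=U$ on $(-1,1)$ and $h=\operatorname{Re}D(i\delta)-D(0)$. From $|\sin k\theta|\le k|\sin\theta|$ and $|\operatorname{Re}(1/w)|\le1/2$, we obtain

$$|c_{jk}|\le v_jr_j^{k-1},\qquad |c_{j2}|\le v_j\min\{\tfrac12,r_j\}. \tag{7}$$

Only even powers contribute to $h$. For $k\ge4$, we have $r_j^{k-1}\le2\min\{\frac12,r_j\}$. Consequently,

$$h\le V\min\{\tfrac12,\sqrt V\}\left(\delta^2+\frac{2\delta^4}{1-\delta^2}\right)<\frac1{98}\min\{V/2,\ V^{3/2}\}. \tag{8}$$

*Step 4: A lower bound on $G$.* We claim that

$$G\ge\frac{\pi\mu}{\pi+\mu},\qquad \mu=\max\{V/2,\ \sqrt{V/2}\}. \tag{9}$$

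This is immediate if $U_0\le0$. Otherwise $B(0)\ne0$. Let $(-d',d)$ be the interval of Step 1 that contains zero, with the convention $1/\infty=0$, and put

$$a=\varphi_1(d)-\varphi_1(0),\qquad a'=\varphi_2(0)-\varphi_2(-d').$$

Then $\varphi_2$ increases by $a+U_0$ on $(0,d)$, and $\varphi_1$ increases by $a'+U_0$ on $(-d',0)$. By Step 1, $a+a'+U_0\le\pi$.

Equation (4) gives

$$\frac{v_j}{(1+r_j|x|)^2}\le\varphi_j'(x)\le\frac{v_j}{(1-r_j|x|)^2},$$

where the upper bound requires $r_j|x|<1$. Integration over $(0,d)$ yields

$$\frac{v_1}{a}\le\frac1d+r_1,\qquad \frac1d\le r_2+\frac{v_2}{a+U_0}.$$

The second inequality holds trivially if $r_2d\ge1$. Combining the two, and repeating the argument on $(-d',0)$, gives

$$v_1\le(r_1+r_2)a+\frac{v_2a}{a+U_0},\qquad v_2\le(r_1+r_2)a'+\frac{v_1a'}{a'+U_0}.$$

Adding these inequalities, we find

$$\frac{VU_0}{\pi}\le\frac{v_1U_0}{a'+U_0}+\frac{v_2U_0}{a+U_0}\le(r_1+r_2)(a+a')\le(r_1+r_2)G .$$

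Since $r_1+r_2\le\min\{2,\sqrt{2V}\}$, it follows that $\mu(\pi-G)\le\pi G$. This is (9).

For $V\le96$, inequalities (5), (8) and (9) are incompatible. The elementary verification is given in Appendix A.

*Step 5: The case $V>96$.* For each zero $w$ and real $x$,

$$\frac1{|x-w|^2}+\frac1{|x+w|^2}\ge\frac2{|w|^2+x^2}\ge\frac2{|w|^2(1+x^2)}.$$

Take $j$ with $v_j\ge V/2$, and let $\ell=\tan(\pi/12)<0.27$. By (4),

$$\varphi_j(\ell)-\varphi_j(-\ell)\ge2v_j\arctan\ell\ge\pi V/12 .$$

Hence $B$, and therefore $D$, has at least $\nu=\lfloor V/12\rfloor\ge8$ distinct zeros in $[-\ell,\ell]$.

By (7), $|D|\le\pi+3V<36\nu+40$ on $|z|=3/4$. The Blaschke factor of this disc for a zero $b\in[-\ell,\ell]$ satisfies, for $0\le y\le1/10$,

$$\left|\frac{\frac34(iy-b)}{\frac9{16}-iby}\right|\le\frac43\sqrt{y^2+b^2}<0.4 .$$

Dividing $D$ by $\nu$ such factors and applying the maximum principle gives

$$|D(0)|,\ |D(i\delta)|\le(36\nu+40)(0.4)^\nu\le328\,(0.4)^8<\tfrac14 .$$

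Thus $h<1/2$ and $G>\pi-1/4$. By (6), however, $\Phi(G)>\pi-2\arctan2-3/16>0.7$. This contradicts (5). □

### 3.2. Bounding the roots outside the parallelogram

For real $z$, the value of any member of $\mathscr P$ is also the value of some member of (2). This is the familiar Kharitonov rectangle property (Minnichelli *et al.*, 1989). Away from the real axis, segments must be replaced by ellipses.

The widths of these ellipses are controlled by two sums of Green functions. For a nonzero real polynomial $R$, define

$$\beta_R(z)=\sum_{\substack{R(w)=0\\ \operatorname{Im}w>0}}\log\left|\frac{z-\bar w}{z-w}\right|,\qquad \gamma_R(z)=\sum_{\substack{R(w)=0\\ \operatorname{Im}w<1}}\log\left|\frac{z-\bar w-2i}{z-w}\right| .$$

The first corresponds to the upper half-plane, and the second to $\Omega$.

**Lemma 3.3.** *If $R(z)\ne0$ and $0<y=\operatorname{Im}z\le1/3$, then*

$$\sinh\beta_R(z)\le\frac{2y}{1-y}\sinh\gamma_R(z).$$

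**Proof.** All summands are positive and $2y/(1-y)\le1$. By the addition formula for $\sinh$, the inequality is preserved when the contributions of different groups of zeros are added. Real zeros contribute only to $\gamma_R$. It therefore suffices to treat one conjugate pair $w,\bar w$.

Let $\rho=\operatorname{Im}w>0$ and $X=(\operatorname{Re}z-\operatorname{Re}w)^2$. The contribution $\beta$ of this pair satisfies

$$\sinh\beta=\frac{2\rho y}{|z-w|\,|z-\bar w|}.$$

*Case 1: $\rho\ge1$.* Only $\bar w$ contributes to $\gamma$, and

$$\sinh\gamma=\frac{2(1+\rho)(1-y)}{|z-\bar w|\,|z-w-2i|}.$$

The ratio $|z-w-2i|/|z-w|$ is largest when $X=0$. Hence

$$\frac{\sinh\beta}{\sinh\gamma}\le\frac y{1-y}\cdot\frac{\rho(2+\rho-y)}{(1+\rho)(\rho-y)}.$$

The last factor is at most two because $\rho^2\ge(2+\rho)y$.

*Case 2: $\rho<1$.* Define

$$Q(t)=\big(X+(t+\rho)^2\big)\big(X+(t-\rho)^2\big)=(X+t^2-\rho^2)^2+4X\rho^2 .$$

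Then $e^{2\gamma}=Q(2-y)/Q(y)$ and $\sinh\beta=2\rho y/\sqrt{Q(y)}$. With $c=(2-y)^2-\rho^2>1$,

$$\frac{\sinh\beta}{\sinh\gamma}=\frac y{1-y}\cdot\frac{\rho\sqrt{(X+c)^2+4X\rho^2}}{2X+c+y^2-\rho^2}\le\frac y{1-y}\cdot\frac{3X+c}{2X+c+y^2-\rho^2}.$$

The last factor is at most two because $c+2y^2-2\rho^2\ge(1-y)(1-3y)\ge0$. □

The next proof uses the classical Bernstein–Walsh comparison with Green functions (see Ransford, 1995), once in each of the two half-planes.

**Lemma 3.4.** *Let $E,F_1,\dots,F_N$ be complex polynomials, and let $R_j,S_j$ be real polynomials with $|S_j|\le|R_j|$ on the real axis. Suppose that*

- *no polynomial $E+\sum_jt_jF_jR_j$ with $\mathbf t\in[-1,1]^N$ has a zero below height $\sigma>0$, and*
- *the polynomials $E+\tau\sum_jF_jS_j$, $0\le\tau\le1$, have the same positive degree.*

*Then $E+\sum_jF_jS_j$ has no zero below height $\sigma/(2N+1)$.*

**Proof.** Take $\sigma=1$ and discard indices for which $F_jR_j\equiv0$. Suppose that the conclusion fails. The least height of a zero of $E+\tau\sum_jF_jS_j$ is continuous in $\tau$ and is at least one at $\tau=0$. It therefore takes every value in an interval just below $1/(2N+1)$. After replacing each $S_j$ with $\tau S_j$ for a suitable $\tau$, there is a point $z_0$ such that

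$$0<\operatorname{Im}z_0<\frac1{2N+1},\qquad p:=-E(z_0)=\sum_jF_j(z_0)S_j(z_0),$$

and all the numbers $\omega_j=F_j(z_0)R_j(z_0)$ are nonzero.

Let $g(u)=\log|u+\sqrt{u^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, zero on the interval, and positive and harmonic elsewhere. At infinity, $g(u)=\log|u|+O(1)$. The set

$$\mathscr E_j(b)=\{\omega_ju:\ |\omega_j|\sinh g(u)\le b\}$$

is the filled ellipse with foci $\pm\omega_j$ and minor semi-axis $b$. Its support function in the Euclidean plane is

$$\theta\mapsto\sqrt{b^2|\theta|^2+\langle\omega_j,\theta\rangle^2}.$$

Set $b_j=|\omega_j|\sinh\beta_{R_j}(z_0)$.

*Step 1: An inclusion.* The rational function $S_j/R_j$ takes values in $[-1,1]$ on the extended real axis. Away from the zeros of $R_j$, the function $g(S_j/R_j)-\beta_{R_j}$ is subharmonic in the upper half-plane. It is bounded above near those zeros, and it tends to zero on the real axis and at infinity. By the maximum principle it is nonpositive. Hence

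$$p\in\sum_j\mathscr E_j(b_j). \tag{10}$$

*Step 2: Exclusions.* Fix $j$, and fix $t_k\in[-1,1]$ for $k\ne j$. The function

$$u=-\frac{E+\sum_{k\ne j}t_kF_kR_k}{F_jR_j}$$

omits $[-1,1]$ in $\Omega$, and its numerator has no zeros there. Thus $\gamma_{R_j}-g(u)$ is harmonic in $\Omega$ away from the zeros of $F_jR_j$, and bounded above near them. Its upper limits on $\partial\Omega$ and at infinity are nonpositive. It follows that $g(u)\ge\gamma_{R_j}$ in $\Omega$.

At $z_0$, the factor in Lemma 3.3 is less than $1/N$. Since also $g(u(z_0))>0$, we have $|\omega_j|\sinh g(u(z_0))>Nb_j$. The $t_k$ were arbitrary, so

$$p\notin\mathscr E_j(Nb_j)+\sum_{k\ne j}\mathscr E_k(0),\qquad j=1,\dots,N. \tag{11}$$

*Step 3: Averaging.* The sets in (11) are compact and convex. There are therefore unit vectors $\theta_j$ with

$$\langle p,\theta_j\rangle>\sqrt{N^2b_j^2+\langle\omega_j,\theta_j\rangle^2}+\sum_{k\ne j}|\langle\omega_k,\theta_j\rangle| .$$

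Let $\theta=\frac1N\sum_j\theta_j$. Average these inequalities, collect the terms that contain each $\omega_k$, and apply the triangle inequality in $\mathbb R^2$. This gives

$$\langle p,\theta\rangle>\frac1N\sum_k\sqrt{N^2b_k^2+\Big(\sum_j|\langle\omega_k,\theta_j\rangle|\Big)^2}\ \ge\ \sum_k\sqrt{b_k^2+\langle\omega_k,\theta\rangle^2}.$$

Since $|\theta|\le1$, this contradicts (10). □

### 3.3. Overall bound

The two steps are connected by a special case of the Edge Theorem (Bartlett *et al.*, 1988), whose short proof is included for completeness.

**Lemma 3.5.** *Suppose that the polynomials $E+\sum_jt_jT_j$, $\mathbf t\in[-1,1]^N$, have the same positive degree. If those with $\mathbf t$ on an edge of the cube have no zero below height $\sigma$, then none of them has.*

**Proof.** Their values at $z$ form a convex polygon $Z(z)$, possibly degenerate, which varies continuously with $z$. Its boundary is covered by the images of the edges of the cube. Hence $0\notin\partial Z(z)$ below height $\sigma$, and the points of this half-plane where $0\in Z(z)$ form an open and closed subset. This subset is bounded because the leading coefficients are bounded away from zero. It is therefore empty. □

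**Proof of Theorem 3.1.** The upper bound follows from $\mathscr P_4\subseteq\mathscr P$. Let $\sigma=\Lambda(\mathscr P_4)$.

Under $\lambda=-iz$, the even part of a real polynomial becomes a real polynomial, and the odd part becomes $i$ times a real polynomial. The endpoints of each Kharitonov segment share one of these parts, and their leading coefficients have a positive ratio. Lemma 3.2 thus applies, after multiplication by $i$ when the even part is shared. By Lemma 3.5, $\Lambda\ge\sigma/10$ throughout the parallelogram (2).

Now take $N=2$, $E(z)=M(-iz)$, $F_1=1$, $F_2=-i$, and

$$R_1(z)=\sum_{k\text{ even}}\Delta a_kz^k,\qquad R_2(z)=\sum_{k\text{ odd}}\Delta a_kz^k .$$

Then $F_1R_1=R_e(-iz)$ and $F_2R_2=R_o(-iz)$. Every $P\in\mathscr P$ can be written as $P(-iz)=E+F_1S_1+F_2S_2$, where the coefficients of $S_j$ are real and bounded in modulus by those of $R_j$. The terms of each $R_j$ have a common sign at every real point, so $|S_j|\le|R_j|$ there. The segment from $M$ to $P$ lies in $\mathscr P$ and has constant degree. Lemma 3.4 gives $\Lambda(P)\ge\sigma/50$. □

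In particular, if Method I.5 finds $\Lambda(\mathscr P_4)>0$, then $f$ is strongly convex on the box with modulus at least $\Lambda(\mathscr P_4)/50$.

### 3.4. On the accuracy of the bound

**Theorem 3.6.** *The constant $1/50$ in Theorem 3.1 cannot be replaced by $0.472$, even if only the real roots of monic families of degree five are considered.*

**Proof.** With $\xi=1-\lambda$, let

$$K=\xi^3(\xi^2+302),\qquad \widetilde K=\xi(\xi^2+2)(\xi^2+50\xi+100).$$

Both have $\Lambda=1$, and $\widetilde K-K=150-200\lambda^2+50\lambda^4$. They are therefore the Kharitonov polynomials of

$$K+[0,150]+[-200,0]\lambda^2+[0,50]\lambda^4 .$$

The member $K-200\lambda^2$ is positive at zero. At $\lambda=0.472$ it is negative, since $K<44.50$ and $200\lambda^2>44.55$ there. Multiplication by $-1$ makes the family monic. □

Theorem 3.1 has no analogue for the damping ratio $\operatorname{Re}\lambda/|\lambda|$. For $W>1$, every Kharitonov polynomial of

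$$[1/W,W]-2\lambda+[1/W,W]\lambda^2$$

has a positive double root, and hence damping ratio one. The member $W-2\lambda+W\lambda^2$ has damping ratio $1/W$.

## 4. Closed-loop families

An interval plant under a fixed controller leads to a family of the form

$$\mathscr Q=C_1\mathscr P^{(1)}+\cdots+C_m\mathscr P^{(m)},$$

where the $C_k$ are fixed real polynomials and the $\mathscr P^{(k)}$ are independent real interval polynomials. Let $\mathscr Q_S$ be the union of the $m4^m$ segments obtained by letting one $\mathscr P^{(k)}$ run over a Kharitonov segment while the others are fixed at Kharitonov polynomials. Chapellat and Bhattacharyya (1989) proved that these segments decide the stability of $\mathscr Q$. They also control its decay rate.

**Theorem 4.1.** *If all members of $\mathscr Q$ have the same positive degree and $\Lambda(\mathscr Q_S)>0$, then*

$$\frac{\Lambda(\mathscr Q_S)}{4m+1}\le\Lambda(\mathscr Q)\le\Lambda(\mathscr Q_S).$$

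**Proof.** The upper bound follows from $\mathscr Q_S\subseteq\mathscr Q$. Restrict each $\mathscr P^{(k)}$ to its parallelogram (2). The resulting subfamily is the image of a cube of dimension $2m$, whose edges give $\mathscr Q_S$. By Lemma 3.5, $\Lambda\ge\Lambda(\mathscr Q_S)$ on this subfamily.

Decompose a member of each $\mathscr P^{(k)}$ as in the proof of Theorem 3.1. Lemma 3.4 then applies with $N=2m$, with $E$ the midpoint member of $\mathscr Q$ evaluated at $-iz$, and with multipliers $C_k(-iz)$ and $-iC_k(-iz)$. □

For a single loop with an uncertain numerator and denominator, $m=2$. Under the assumptions of the theorem, 32 segments therefore give the worst-case decay rate to within a factor 9, whatever the orders of the plant and the controller.

## 5. Conclusions

The four Kharitonov polynomials need not attain the extreme real part of the roots of an interval family. For nonconvex functions of three or more variables, the α obtained from them can be too small by any factor, and the calculation of Section 2.4 should be used instead. For stable real families of fixed degree, they determine the decay rate to within a constant that depends neither on the degree nor on the intervals. The best value of this constant lies between 0.02 and 0.472 and has not been determined here.

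## Appendix A. Completion of the proof of Lemma 3.2

It remains to show that, for $0<V\le96$, inequality (9) implies

$$\Phi(G)>\frac1{98}\min\{V/2,\ V^{3/2}\}. \tag{12}$$

By (6) and $\tan(t/4)\ge t/4$, we have $\Phi'(t)\ge3t^2/(16+4t^2)$. Thus $\Phi$ is increasing and

$$\Phi(t)\ge\frac{t^3}{16+4t^2}.$$

### A.1. The range $0<V\le2$

Let $V_*=\min\{V,1\}$. From (9),

$$G\ge\frac{\pi\sqrt{V_*/2}}{\pi+\sqrt{1/2}}>0.57\sqrt{V_*}.$$

Therefore

$$\Phi(G)\ge\frac{0.57^3}{16+4(0.57)^2}\,V_*^{3/2}>0.0107\,V_*^{3/2}>\frac{V_*^{3/2}}{98}.$$

Since $\min\{V/2,V^{3/2}\}\le V_*^{3/2}$ in this range, (12) follows.

### A.2. The range $2\le V\le96$

Here (9) gives $G\ge\pi V/(2\pi+V)$. Hence

$$\Phi(G)\ge\frac{\pi^3V}{J(V)},\qquad J(V)=(2\pi+V)\left(16\Big(1+\frac{2\pi}V\Big)^2+4\pi^2\right).$$

The function $J$ is a positive combination of $V^{-2}$, $V^{-1}$, $1$ and $V$, and is therefore convex. At the endpoints, $J(2)<2601$ and $J(96)<5900$, whereas $196\pi^3>6000$. It follows that $\Phi(G)>V/196$ throughout the range, which proves (12). □
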